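# A Short Proof of the Optimal Design for Collaborative Compressive Detection with Perfect Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the design of a collaborative compressive detection network that uses artificial noise against an eavesdropper. The main theorem of Kailkhura, Wimalajeewa and Varshney states that, under perfect secrecy, the best design uses the largest compression ratio, the smallest fraction of noise injecting nodes, and deterministic noise. First, we prove this directly from the model, with no matrix inversion formula and no differentiation. The objective is bounded by one fraction whose numerator decreases and whose denominator increases. Next, we examine the signal to noise ratio (SNR) condition that the original proof uses but the original statement omits. Some condition is necessary. The same fraction gives the exact one, together with the optimal design when it fails.

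## I. Introduction

A high dimensional signal can often be detected from a few linear projections without being reconstructed [2], [3]. In collaborative compressive detection (CCD), several nodes send such projections to a fusion center (FC), which decides whether the signal is present. An eavesdropper who hears the messages can attempt the same decision. Countermeasures are surveyed in [4].

The authors in [1], extending their work in [5], let a fraction of the nodes add artificial noise to their messages. They maximized the modified deflection coefficient at the FC while holding that of the eavesdropper at zero. Measurement matrix design in this framework was studied in [6]. A scheme in which nodes falsify data on the basis of their own observations was proposed in [7].

The main result of [1], its Theorem 4, prescribes the optimal design.¹ Its proof has two stages. First, the deflection coefficients at both receivers are put in closed form using the Sherman–Morrison formula. Then the signs of three derivatives are used, one for each design parameter. The hardest of these, in the fraction of injecting nodes, is handled with an auxiliary function and the arithmetic–geometric mean inequality. The related monotonicity result [6, Prop. 1] also rests on differentiation, and we know of no simpler earlier proof.

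The hypothesis of the theorem needs care. Theorem 4 of [1] is printed with no SNR condition. Propositions 5 and 6 there, on which it rests, assume a high SNR *before* compression. The last line of the proof of Proposition 5 requires a high SNR *after* compression. We show by example that the theorem is false under either of the first two readings. We prove it under the third, and then in every other case in which it is true.

### A. Main Contributions

- We give a short, self-contained proof of the design theorem. The main step is a factorization of the objective that makes its monotonicity visible.
- We give a necessary and sufficient condition for the design of [1] to be optimal, and we find the optimal design at every SNR.

The model, the secrecy condition, the closed form in Proposition 1 (with equal variances) and the parameter $x$ below come from [1]. We rederive everything that we use. Normalizing the rows of the measurement matrix is standard and appears in [6, Lemma 6]. Blinding a detector by equating two means appears in [8, Lemma 1].

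Section II sets up the problem, and Section III contains the proof. Section IV determines the exact range of validity. Section V concludes the paper.

¹ Numbering and comments refer to the February 2015 arXiv version of [1]. The full texts of its journal version and of [5] and [7] were not available to us.

## II. Collaborative Compressive Detection with an Eavesdropper

### A. Observation Model

Each of $N$ nodes observes a vector in $\mathbb R^P$. Dropping the node index, the observation is

$$H_0:\ u=v,\qquad\qquad H_1:\ u=s+v .$$

Here $s\sim\mathcal N(\mu,\sigma_s^2I)$ and $v\sim\mathcal N(0,\sigma_v^2I)$ are independent, with $\mu\ne0$, $\sigma_s^2\ge0$ and $\sigma_v^2>0$. We write $\sigma_0^2=\sigma_s^2+\sigma_v^2$. An ordinary node sends $y=\phi u$, where $\phi$ is an $M\times P$ matrix of rank $M$.

The compression ratio $c=M/P$ ranges over a set with largest element $c_{\max}$. The energy of $\mu$ that survives compression is

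$$E_c=\mu^T\phi^T(\phi\phi^T)^{-1}\phi\mu .$$

The objective in [1] is formed by replacing $E_c$ with its stable embedding approximation $c\|\mu\|_2^2$. We need only

$$0<E_c\le E_{c_{\max}}. \tag{1}$$

This holds for $c\|\mu\|_2^2$. It also holds for the exact energy if $\phi\mu\neq0$ and $c$ is raised by appending rows to $\phi$.

### B. Artificial Noise Injection Model

A fraction $\alpha$ of the nodes send

$$\tilde y=\phi(u+\xi W),\qquad W\sim\mathcal N(\kappa\mu,\sigma_w^2I),$$

where $\kappa>0$ and $\sigma_w^2\ge0$. Under $H_j$, the variables $u$, $\xi$, $W$ are independent, and $\xi$ equals $+1$, $-1$, $0$ with probabilities $P_1^j$, $P_2^j$, $1-P_1^j-P_2^j$. As in [1], $P_1^0>P_2^0$ and $P_2^1>P_1^1$. The two constants of the model are

$$P_b=\mathbb E[\xi\mid H_0]-\mathbb E[\xi\mid H_1]=(P_1^0-P_2^0)+(P_2^1-P_1^1)>0,$$

$$P_t=\operatorname{Var}(\xi\mid H_1)=P_1^1+P_2^1-(P_1^1-P_2^1)^2 .$$

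The fraction $\alpha$ ranges over a set $\mathcal A\subseteq(0,1]$ with least element $\alpha_{\min}$, such as an interval or a set of multiples of $1/N$. The FC knows which nodes inject noise. The eavesdropper does not, so it sees a message $\hat y$ distributed as $\tilde y$ with probability $\alpha$ and as $y$ otherwise.

Given $H_1$ and $\xi$, a message has mean $(1+\kappa\xi)\phi\mu$ and covariance $(\sigma_0^2+\xi^2\sigma_w^2)\phi\phi^T$, where $\xi=0$ for an ordinary node. The objective in [1] is computed with the factor $\sigma_0^2+\sigma_w^2$ even when $\xi=0$. To cover both conventions, let $\sigma^2$ and $\tilde\sigma^2$ denote the average factor at an ordinary node and at an injecting node:

- In [1], $\sigma^2=\tilde\sigma^2=\sigma_0^2+\sigma_w^2$.
- With exact covariances, $\sigma^2=\sigma_0^2$ and $\tilde\sigma^2=\sigma_0^2+(P_1^1+P_2^1)\sigma_w^2$.

In either case,

$$\sigma^2,\ \tilde\sigma^2\ \ge\ \sigma_0^2,\quad\text{with equality in both if and only if }\sigma_w^2=0. \tag{2}$$

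### C. Problem Formulation

The modified deflection coefficient [9] of a message is $D=\Delta^T\Sigma^{-1}\Delta$. Here $\Delta$ is the mean under $H_1$ minus the mean under $H_0$, and $\Sigma$ is the covariance under $H_1$. The design problem of [1] is

$$\max_{c,\,\alpha,\,\kappa,\,\sigma_w^2}\ D_{FC}=\alpha D(\tilde y)+(1-\alpha)D(y)\qquad\text{subject to}\qquad D(\hat y)=0. \tag{3}$$

Following [1], we call the constraint *perfect secrecy*. The solution asserted in [1, Theorem 4] is

$$c=c_{\max},\qquad \alpha=\alpha_{\min},\qquad W\equiv\frac{\mu}{\alpha_{\min}P_b}. \tag{4}$$

Throughout, we use the constants

$$t=\frac{P_t}{P_b^2},\qquad \rho=\frac{E_{c_{\max}}}{\sigma_0^2},\qquad x=t\rho .$$

The condition used in the proof in [1] is $c_{\max}\|\mu\|_2^2/\sigma^2>P_b^2/P_t$. With $E_c=c\|\mu\|_2^2$, it implies $x>1$.

## III. System Design Under Perfect Secrecy

### A. Performance Analysis

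We begin by evaluating the objective on the feasible set.

**Proposition 1.** *Perfect secrecy holds if and only if $\kappa=1/(\alpha P_b)$. In that case,*

$$D_{FC}=\frac{\alpha(1-\alpha)^2}{t+\alpha^2\tilde\sigma^2/E_c}+(1-\alpha)\frac{E_c}{\sigma^2}. \tag{5}$$

*Proof.* Multiplying $\phi$ on the left by an invertible matrix changes neither $D$ nor $E_c$, so we may assume $\phi\phi^T=I$. Then $m=\phi\mu$ satisfies $\|m\|_2^2=E_c>0$. The mean differences of $y$, $\tilde y$ and $\hat y$ are

$$m,\qquad (1-P_b\kappa)m,\qquad (1-\alpha P_b\kappa)m .$$

All covariances are positive definite, so $D(\hat y)=0$ exactly when $\alpha P_b\kappa=1$.

Under $H_1$, the covariance of $y$ is $\sigma^2I$. Conditioning on $\xi$ shows that the covariance of $\tilde y$ is $\tilde\sigma^2I+P_t\kappa^2mm^T$. Since $m$ is an eigenvector of both matrices,

$$D(y)=\frac{E_c}{\sigma^2},\qquad D(\tilde y)=\frac{(1-P_b\kappa)^2E_c}{\tilde\sigma^2+P_t\kappa^2E_c}.$$

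Substituting $\kappa=1/(\alpha P_b)$ gives (5). ∎

### B. Optimal System Parameters

We can now prove the design theorem.

**Theorem 1.** *If $x\ge1$, then the design (4) solves (3).*

*Proof.* By (1) and (2), both $E_c/\sigma^2$ and $E_c/\tilde\sigma^2$ are at most $\rho$. Hence (5) gives

$$D_{FC}\ \le\ \rho(1-\alpha)\left[\frac{\alpha(1-\alpha)}{x+\alpha^2}+1\right]\ =\ \rho\,\frac{(1-\alpha)(x+\alpha)}{x+\alpha^2}\ =:\ G(\alpha), \tag{6}$$

with equality when $c=c_{\max}$ and $W\equiv\mu/(\alpha P_b)$. Since $x\ge1$, the numerator

$$(1-\alpha)(x+\alpha)=x-(x-1)\alpha-\alpha^2$$

is nonnegative and strictly decreasing on $(0,1]$. The denominator is positive and increasing. So $G$ is strictly decreasing and is largest at $\alpha_{\min}$. ∎

For $\alpha<1$, the expression (5) is strictly increasing in each of $E_c/\sigma^2$ and $E_c/\tilde\sigma^2$. Equality in (6) therefore forces $E_c=E_{c_{\max}}$ and $\sigma_w^2=0$. Thus, when $E_c=c\|\mu\|_2^2$ and $\alpha_{\min}<1$, the optimum in Theorem 1 is unique.

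## IV. System Design at Arbitrary Signal to Noise Ratio

The bound (6) and its equality case did not use $x\ge1$. At every SNR, therefore, the problem reduces to maximizing $G$ over $\mathcal A$.

### A. Is a Condition on the SNR Needed?

Take the probabilities used in the numerical examples of [1], namely $P_1^0=P_2^1=0.8$ and $P_2^0=P_1^1=0.1$. Then $P_b=1.4$ and $P_t=0.41$. Let $E_c=c\|\mu\|_2^2$, $\|\mu\|_2^2/\sigma_0^2=4.9$, $c_{\max}=0.2$ and $\alpha_{\min}=0.1$.

With deterministic noise, the condition $\|\mu\|_2^2/\sigma^2>P_b^2/P_t\approx4.78$ printed in [1, Props. 5 and 6] holds. However, $\rho=0.98$ and $x=0.205$, so

$$G(0.1)=0.98\cdot\frac{0.9\cdot0.305}{0.215}<1.252,\qquad G(0.2)=0.98\cdot\frac{0.8\cdot0.405}{0.245}=1.296 .$$

In a network of ten nodes, two injecting nodes do strictly better than one. The design (4) is therefore not optimal here.

### B. Optimal Fraction of Noise Injecting Nodes

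The next result compares any two fractions.

**Proposition 2.** *For $x\ge0$ and $0<a<b\le1$, the difference $G(a)-G(b)$ has the same sign as*

$$(x+a)(x+b)-x(1-a)(1-b). \tag{7}$$

*Proof.* If $b=1$, both quantities are positive. For $\alpha<1$, put $z_\alpha=(x+\alpha)/(1-\alpha)$, which is positive and strictly increasing in $\alpha$. The identity $(x+\alpha)^2+x(1-\alpha)^2=(1+x)(x+\alpha^2)$ gives

$$G(\alpha)=\frac{\rho(1+x)}{z_\alpha+x/z_\alpha}.$$

So $G(a)-G(b)$ has the sign of

$$\Big(z_b+\frac{x}{z_b}\Big)-\Big(z_a+\frac{x}{z_a}\Big)=\frac{z_b-z_a}{z_az_b}\,(z_az_b-x),$$

which is the sign of (7). ∎

This yields the complete solution of (3).

**Theorem 2.** *Let $x\ge0$, and put*

$$\alpha^*=\frac{\sqrt x\,(1-\sqrt x)}{1+\sqrt x}.$$

1. *For any $\mathcal A$, the design (4) solves (3) if and only if*
$$(x+\alpha_{\min})(x+\alpha)\ \ge\ x(1-\alpha_{\min})(1-\alpha)\qquad\text{for all }\alpha\in\mathcal A\setminus\{\alpha_{\min}\}.$$
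*This holds whenever $\alpha_{\min}\ge\alpha^*$.*

2. *If $\mathcal A=[\alpha_{\min},1]$, the unique optimal fraction is $\alpha_{\rm opt}=\max(\alpha_{\min},\alpha^*)$, and the optimum is attained with $c=c_{\max}$ and $W\equiv\mu/(\alpha_{\rm opt}P_b)$. In this case, (4) is optimal if and only if $\alpha_{\min}\ge\alpha^*$.*

*Proof.* The criterion in part 1 is Proposition 2 with $a=\alpha_{\min}$. Next,

$$(x+\alpha)-\sqrt x\,(1-\alpha)=(1+\sqrt x)(\alpha-\alpha^*).$$

Hence (7) is negative when $a<b\le\alpha^*$ and positive when $\alpha^*\le a<b$. On $(0,1]$, the function $G$ thus increases strictly up to $\alpha^*$ and decreases strictly after it. The remaining claims follow. ∎

For $0<x<1$, the threshold $\alpha^*$ is also a zero of the derivative displayed in the proof of [1, Prop. 5], although it is not extracted there.

Theorem 2 establishes (4) in two further cases of interest. First, suppose that the injecting nodes know the hypothesis, so that $P_1^0=P_2^1=1$. Then $P_t=0$ and $\alpha^*=0$, so (4) is always optimal. Second,

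$$\alpha^*=3-(1+\sqrt x)-\frac{2}{1+\sqrt x}\ \le\ 3-2\sqrt2\approx0.172 .$$

So (4) is optimal at every SNR once $\alpha_{\min}\ge3-2\sqrt2$.

## V. Conclusion and Future Work

We proved the design theorem of [1] from one eigenvector computation and the factorization (6). Maximal compression ratio and deterministic noise are optimal at every SNR. The smallest fraction of injecting nodes is optimal exactly under the condition of Theorem 2, which includes the high SNR regime treated by the original proof.

These results concern the deflection criterion, under which secrecy means only that the eavesdropper's two conditional means agree. A natural next question is whether an equally simple design rule holds when leakage is measured by a divergence between the two conditional distributions.
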